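# The minimax rate for total effect estimation in causal linear models with few dense equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graphical criteria for efficient covariate adjustment compare asymptotic variances. They give no guidance when the valid adjustment sets are larger than the sample. We determine the minimax mean squared error for a total effect, over all estimators, in causal linear models with a known directed acyclic graph, no latent variables and sub-Gaussian errors. A bounded number of nodes, called hubs and including the treatment and the outcome, may have arbitrarily many parents. Hubs must have bounded variances, and error variances above a small constant. All other nodes have at most $d$ parents and unrestricted coefficients and error variances. With $p$ nodes and $n\gtrsim (d+\log(pn))\log n$ observations, the minimax risk is of order $\min\{1,1/n+\kappa/n^2\}$, where $\kappa$ is an explicit graphical quantity. The constants depend on the graph only through the number of hubs. If treatment and outcome are the only hubs, $\kappa$ is the number of nodes needed to meet all collider-free back-door paths. In particular, the parametric rate can be attainable when every valid adjustment set is almost exponentially larger than the sample.

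## 1 Introduction

A causal graph determines which covariate sets can be used to estimate a total effect by adjustment (Shpitser et al., 2010; Perković et al., 2018). Henckel et al. (2022) showed that in causal linear models it also determines a valid adjustment set with the smallest asymptotic variance, whatever the edge coefficients and error variances. This result has been carried over to non-parametric estimators (Rotnitzky and Smucler, 2020) and studied under latent variables (Runge, 2021; Smucler et al., 2022). Guo and Perković (2022) went beyond adjustment and found the efficient estimator among those based on the sample covariance.

These results keep the graph fixed while the sample size $n$ grows. Rutsch et al. (2025) compare adjustment sets in finite samples, but least squares adjustment always needs more observations than adjustment variables. A more basic question therefore remains. Given the graph and $n$ observations, how accurately can the total effect be estimated by any method?

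Work on high-dimensional regression answers this question for particular structures. When the covariance of $p$ covariates is known, quadratic functionals of dense coefficient vectors can be estimated with mean squared error of order $1/n+p/n^2$ (Verzelen and Gassiat, 2018). Treatment effects can then be estimated at the parametric rate for $p$ proportional to $n$ (Chen et al., 2024). Fan et al. (2019) treat a related functional under a known block structure, and Bradic et al. (2022) allow a dense outcome equation when the treatment equation is sparse. An unknown, unstructured covariance makes such problems much harder (Verzelen and Gassiat, 2018; Kong and Valiant, 2018; see also Lu, 2026). To our knowledge, no existing result gives the rate in linear models as a function of the causal graph.

Our main result does so (Theorem 3.3). We allow a bounded number of hubs, whose equations may be dense but must contain a non-negligible error. The remaining network has unknown coefficients and may be arbitrarily deep and ill-conditioned. Its in-degrees may be of order $n/\log n$. For sub-Gaussian errors, the minimax mean squared error is then of order
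$$
\min\Big\{1,\ \frac1n+\frac{\kappa}{n^2}\Big\},
$$
where $\kappa$ is a quantity that we call the confounding width (Definition 3.2). Both bounds hold for each individual graph. We obtain necessary and sufficient graphical criteria for consistency and for the parametric rate (Corollary 3.4). We also show that the in-degree condition is sharp up to its logarithmic factor (Proposition 3.7).

The confounding width can be far smaller than the smallest valid adjustment set. An adjustment set must also block the paths that it opens at colliders. If these colliders are not hubs, the opened paths have no effect on the rate. If they are hubs, the opened paths can determine it (Example 3.5).

Our graphical definitions build on trek separation (Sullivant et al., 2010) and on the obstructions to identification in mixed graphs found by Shpitser and Pearl (2006) and Drton et al. (2011). All proofs are given in the Supplement.

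## 2 Preliminaries

**Causal linear models.** Let $\mathcal G$ be a directed acyclic graph (DAG) with a set $\mathbf V$ of $p$ nodes, which we identify with random variables. A causal linear model compatible with $\mathcal G$ consists of equations
$$
v=\sum_{u\in\mathrm{pa}(v)}\alpha_{vu}u+\epsilon_v,\qquad v\in\mathbf V,
$$
with independent, centred errors of variances $\sigma_v^2>0$. The total effect $\tau$ of a node $X$ on another node $Y$ is the sum, over all directed paths from $X$ to $Y$, of the products of the edge coefficients. We observe $n\ge2$ independent copies of $\mathbf V$. We assume that every node is an ancestor of $Y$, since other nodes can be deleted beforehand.

**Valid adjustment sets.** A valid adjustment set is one that satisfies the criterion of Shpitser et al. (2010). We only use that it blocks every back-door path, that is, every path from $X$ to $Y$ that starts with an edge into $X$.

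**Hubs and ordinary nodes.** We fix a set $\mathbf H\subseteq\mathbf V$ of $k$ nodes that contains $X$ and $Y$, and call its elements *hubs*. The nodes in $\mathbf L=\mathbf V\setminus\mathbf H$ are *ordinary*. We write $d$ for the largest number of parents of an ordinary node, with $d=0$ if there is none.

**Minimax risk.** For $K\ge1$ and $\eta>0$, let $\mathcal M$ be the class of causal linear models compatible with $\mathcal G$ such that

1. $E\exp(\lambda\epsilon_v)\le\exp(K^2\sigma_v^2\lambda^2/2)$ for all $v\in\mathbf V$ and $\lambda\in\mathbb R$, and
2. $\mathrm{var}(h)\le1$ and $\sigma_h^2\ge\eta$ for all $h\in\mathbf H$.

For $h=X$, the second condition is the linear form of the overlap assumption. No bound is placed on the coefficients or variances of ordinary nodes, and faithfulness is not assumed. We study
$$
R_n=\inf_{\hat\tau}\ \sup_{\mathcal M}\ E(\hat\tau-\tau)^2,
$$
where the infimum is over all estimators.

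## 3 Main Results

### 3.1 The confounding width

We first measure the amount of confounding between two hubs.

**Definition 3.1.** A *confounding path* between distinct hubs $g$ and $h$ is a path $g\leftarrow\cdots\leftarrow z\rightarrow\cdots\rightarrow h$ whose non-endpoint nodes, including $z$, are all ordinary. We write $\kappa(g,h)$ for the smallest size of a set of ordinary nodes that meets every such path.

A maximum flow computation gives $\kappa(g,h)$ up to a factor of two (Lemma A.1).

**Definition 3.2.** A set $\mathbf S\subseteq\mathbf H$ containing $X$ is a *funnel* if it contains a node $v\ne X$, its *root*, such that every node in $\mathbf S$ has a directed path to $v$ within $\mathbf S\cup\mathbf L$. The *width* of $\mathbf S$ is the largest integer $t\geq 0$ such that the pairs $\{g,h\}\subseteq\mathbf S$ with $\kappa(g,h)\ge t$ form a connected graph on $\mathbf S$. The *confounding width* $\kappa$ is the largest width of a funnel.

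A funnel always exists: take $X$ and the next hub on a directed path to $Y$. If $\mathbf H=\{X,Y\}$, then $\kappa=\kappa(X,Y)$. In this case every valid adjustment set has at least $\kappa$ nodes.

### 3.2 The minimax rate

**Theorem 3.3.** *For every $k\ge2$ there is an $\eta_k>0$ with the following property. For $K\ge1$ and $0<\eta\le\eta_k$, there are positive constants $c,C,C_0$, depending only on $(k,K,\eta)$, such that for every DAG with $k$ hubs as in Section 2:*

*(i) For all $n$,*
$$
R_n\ge c\min\Big\{1,\frac1n+\frac\kappa{n^2}\Big\}.
$$

*(ii) If*
$$
n\ge C_0\,(d+\log(pn))\log n, \tag{1}
$$
*then*
$$
R_n\le C\min\Big\{1,\frac1n+\frac\kappa{n^2}\Big\}.
$$

The restriction $\eta\le\eta_k$ is needed only for (i). The following criteria are immediate.

**Corollary 3.4.** *Fix $k$, $K$ and $\eta\le\eta_k$. Consider a sequence of DAGs that satisfy (1), with confounding widths $\kappa_n$. Then $R_n\to0$ if and only if $\kappa_n=o(n^2)$, and $R_n=O(1/n)$ if and only if $\kappa_n=O(n)$.*

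**Example 3.5.** Consider the edges $X\to Y$, $W\to Y$, $Z_i\to X$ and $U_i\to Y$ for $i=1,\dots,m$, with $m\geq 2$. We complete the graph in two ways.

(a) Add nodes $T_i$ with edges $Z_i\to T_i\leftarrow U_i$. Join the $T_i$ to $W$ by a binary tree directed towards $W$, and let $\mathbf H=\{X,Y\}$. Then $d=2$, $p=4m+1$ and $\kappa=1$, because $W$ meets every confounding path.

A valid adjustment set that omits $Z_i$ must contain a node of the directed path from $T_i$ to $W$. This opens $X\leftarrow Z_i\to T_i\leftarrow U_i\to Y$, so the set must also contain $U_i$. Hence every valid adjustment set, including the asymptotically optimal one, has at least $m$ nodes. Least squares adjustment is unavailable for $m\ge n$. Nevertheless, $R_n$ is of order $1/n$ for $m$ as large as $\exp(c'n/\log n)$, with a constant $c'>0$.

(b) Instead, make all $Z_i$ and $U_i$ parents of $W$, and let $\mathbf H=\{X,W,Y\}$. The node $W$ still meets every collider-free back-door path. But now $\kappa(X,W)=\kappa(W,Y)=m$ and $\mathbf H$ is a funnel. Thus $\kappa=m$, and consistent estimation is impossible for $m\ge n^2$.

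**Example 3.6.** Consider $X\to M\to Y$ together with $X\leftarrow Z_i\to Y$ for $i=1,\dots,m$. If $M$ is ordinary, then $\kappa=m$. If $M$ is known to have a non-negligible error, we may declare it a hub. Every funnel then contains $M$ and has width zero, so the rate is $1/n$. This is the rate of the front-door estimator.

### 3.3 The estimator

We outline the estimator that attains the rate. After the ordinary nodes are substituted out, each hub is a linear function of earlier hubs, of ordinary errors and of its own error. The confounding between two hubs is an inner product of their two vectors of loadings on the ordinary errors.

Each loading can be estimated by adjusting for the parents of an ordinary node. Summing all products of estimated loadings would incur a variance of order $p/n^2$. However, if $b$ nodes meet all confounding paths, the inner product can be computed within a subspace of dimension at most $2b$. This subspace depends on the unknown coefficients, and projecting on an estimate of it causes bias. The main step of the proof is an iteration that removes this bias without any condition on the covariance of the ordinary nodes (Lemma B.3).

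We apply this correction only to pairs of hubs with $\kappa(g,h)\le\kappa$. Algorithm 1 determines how the corrections are combined. It follows the recursion used for identification by Tian and Pearl (2002) and Shpitser and Pearl (2006).

> **Algorithm 1: Peeling procedure.** The input is a hub $v\neq X$. Set $\mathbf S=\mathbf H$ and repeat the following steps until $\mathbf S$ no longer changes.
>
> 1. Keep only the nodes of $\mathbf S$ that have a directed path to $v$ within $\mathbf S\cup\mathbf L$.
> 2. Keep only the connected component of $v$ in the graph on $\mathbf S$ formed by the pairs with $\kappa(g,h)>\kappa$.

The output cannot contain $X$, as it would then be a funnel of width larger than $\kappa$. This yields an estimable linear equation for the effect of $X$ on $v$ in terms of its effects on earlier hubs. If the flow values of Lemma A.1 are used in place of the $\kappa(g,h)$, the estimator needs polynomially many arithmetic operations, and only the constant $C$ changes.

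### 3.4 The in-degree condition

A single ordinary node with $n$ parents can destroy the upper bound.

**Proposition 3.7.** *Let $\eta\le1/2$. For every $n$ there is a DAG with $\mathbf H=\{X,Y\}$, $p=n+3$, $d=n$ and $\kappa=n+1$ such that $R_n\ge1/16$.*

Since $1/n+\kappa/n^2$ is of order $1/n$ here, the dependence on $d$ in (1) is optimal up to the factor $\log n$.

## 4 Discussion

Within the class considered, the graph and the choice of hubs determine the best attainable accuracy up to a constant. This complements the criterion of Henckel et al. (2022), which gives the best constant among adjustment estimators when the sample is large relative to the graph. Example 3.5 shows that outside this regime, restricting attention to least squares adjustment can forfeit consistency, even though the parametric rate is attainable.

Our result has several limitations. The graph must be known and free of latent variables. The constants deteriorate with the number of hubs, and we do not know the rate when this number grows or when dense equations may be almost deterministic. The estimator splits the sample many times and is designed for the proof. We have not studied its numerical performance, and we do not claim that it attains the optimal constant.

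## References

Bradic, J., Fan, J. and Zhu, Y. (2022). Testability of high-dimensional linear models with nonsparse structures. *Annals of Statistics*.

Chen, X., Liu, L. and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.

Drton, M., Foygel, R. and Sullivant, S. (2011). Global identifiability of linear structural equation models. *Annals of Statistics*.

Fan, J., Weng, H. and Zhou, Y. (2019). Optimal estimation of functionals of high-dimensional mean and covariance matrix. arXiv:1908.07460.

Guo, F. R. and Perković, E. (2022). Efficient least squares for estimating total effects under linearity and causal sufficiency. *Journal of Machine Learning Research*.

Henckel, L., Perković, E. and Maathuis, M. H. (2022). Graphical criteria for efficient total effect estimation via adjustment in causal linear models. *Journal of the Royal Statistical Society, Series B*. arXiv:1907.02435.

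Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.

Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

Perković, E., Textor, J., Kalisch, M. and Maathuis, M. H. (2018). Complete graphical characterization and construction of adjustment sets in Markov equivalence classes of ancestral graphs. *Journal of Machine Learning Research*.

Rotnitzky, A. and Smucler, E. (2020). Efficient adjustment sets for population average causal treatment effect estimation in graphical models. *Journal of Machine Learning Research*.

Runge, J. (2021). Necessary and sufficient graphical conditions for optimal adjustment sets in causal graphical models with hidden variables. *NeurIPS*.

Rutsch, N., Magliacane, S. and van der Pas, S. (2025). Finite sample-optimal adjustment sets in linear Gaussian causal models. arXiv:2506.12869.

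Shpitser, I. and Pearl, J. (2006). Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*.

Shpitser, I., VanderWeele, T. and Robins, J. M. (2010). On the validity of covariate adjustment for estimating causal effects. *UAI*.

Smucler, E., Sapienza, F. and Rotnitzky, A. (2022). Efficient adjustment sets in causal graphical models with hidden variables. *Biometrika*.

Sullivant, S., Talaska, K. and Draisma, J. (2010). Trek separation for Gaussian graphical models. *Annals of Statistics*.

Tian, J. and Pearl, J. (2002). A general identification condition for causal effects. *AAAI*.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli*.

# Supplement

## A Graphical preliminaries and existing results

We fix a topological order $<$ on $\mathbf V$. The letters $c$ and $C$ denote positive constants that depend only on $(k,K,\eta)$ and may change between occurrences. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The vector $z_{\mathbf J}$ is obtained from $z$ by setting the coordinates outside $\mathbf J$ to zero.

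Let $q$ be the smallest even integer with $q\ge d+\log(pn)$. For a random vector or matrix $M$, put $\|M\|_{2q}=(E\|M\|^{2q})^{1/(2q)}$.

### A.1 Confounding paths

**Lemma A.1.** *For distinct hubs $g$ and $h$, a maximum flow computation yields a number $t$ with $\kappa(g,h)\le t\le2\kappa(g,h)$, and at most $t$ ordinary nodes that meet all confounding paths between $g$ and $h$. Moreover, there are at least $t/2$ such paths with pairwise disjoint interiors.*

*Proof.* We use the network of Sullivant et al. (2010). Take a left copy of the graph induced on $\mathbf L$, with its edges reversed, and a right copy. Add an edge from the left copy of each node to its right copy. Join a source to the left copies of the parents of $g$, and join the right copies of the parents of $h$ to a sink.

A path from the source to the sink corresponds to a pair $(P,Q)$ of directed paths in $\mathbf L$ that start at a common node and end in $\mathrm{pa}(g)$ and $\mathrm{pa}(h)$, respectively. Every such pair contains a confounding path, obtained by starting from the last common node. Let $t$ be the size of a minimum vertex cut. The nodes underlying the cut meet all confounding paths. Conversely, the two copies of any set that meets all confounding paths form a cut. This proves the first claim.

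By Menger's theorem, there are $t$ pairs $(P_i,Q_i)$ such that the $P_i$ are pairwise disjoint and the $Q_i$ are pairwise disjoint. As long as some remaining $P_i$ meets some remaining $Q_j$, let $z$ be the last node, in the order $<$, that lies in any such intersection. Record the parts of the corresponding $P_i$ and $Q_j$ from $z$ onwards, and delete both paths. By the choice of $z$, the recorded parts form the interior of a confounding path and meet no remaining path. Each step breaks at most two of the original pairs, so there are at least $t/2$ steps. $\square$

### A.2 The equations for the hubs

Let $A=(\alpha_{uv})_{u,v\in\mathbf L}$, where coefficients of absent edges are zero. Substituting the equations of the ordinary nodes into those of the hubs gives
$$
\mathbf H=\Lambda\mathbf H+\rho,\qquad \rho_h=\ell_h^T\epsilon_{\mathbf L}+\epsilon_h,\qquad (I-A^T)\ell_h=(\alpha_{hu})_{u\in\mathbf L}. \tag{2}
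$$
The matrix $\Lambda$ is strictly lower triangular. Its entry $\Lambda_{hg}$ vanishes unless there is a directed path from $g$ to $h$ with interior in $\mathbf L$. The total effects of $X$ on the hubs form the vector $(I-\Lambda)^{-1}e_X$. We denote the rows of $I-\Lambda$ by $r_h$, so that $r_h^T\mathbf H=\rho_h$.

For $x\in\mathbb R^{\mathbf H}$, let $a_x\in\mathbb R^{\mathbf L}$ be the coefficient vector of $\epsilon_{\mathbf L}$ when $x^T\mathbf H$ is written in terms of the errors. Then $a_{r_h}=\ell_h$ and
$$
\mathrm{cov}(x^T\mathbf H,y^T\mathbf H)=a_x^TDa_y+x^T\Omega y, \tag{3}
$$
where $D=\mathrm{diag}(\sigma_u^2)_{u\in\mathbf L}$ and $\Omega=(I-\Lambda)^{-1}\mathrm{diag}(\sigma_h^2)_{h\in\mathbf H}(I-\Lambda)^{-T}$.

In the class $\mathcal M$ we have $\det\Omega\ge\eta^k$ and $\mathrm{tr}\,\Omega\le k$, so $cI\preceq\Omega\preceq kI$. Since $r_h^T\Omega r_h=\sigma_h^2\le1$, we get $\|\Lambda\|\le C$. By triangularity, all principal submatrices of $I-\Lambda$ have inverses of norm at most $C$.

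### A.3 Existing results

We use the following standard facts. The first two follow from Theorems 4.6.1 and 6.2.1 of Vershynin (2018), and the third from Gaussian concentration. Here sub-Gaussian refers to condition 1 in the definition of $\mathcal M$, which is inherited by linear combinations of the errors.

**(F1)** Let $V$ be an $m\times r$ matrix whose rows are independent copies of a centred vector with covariance $\Sigma\succ0$ and sub-Gaussian linear combinations. If $m\ge Cr$, then $V^TV\succeq m\Sigma/2$ with probability at least $1-2e^{-cm}$.

**(F2)** Let $\xi$ have independent, centred, sub-Gaussian entries of variance one. If $P$ is an orthogonal projection of rank $r\ge1$, then for $x>0$,
$$
\Pr(|\xi^TP\xi-r|>x)\le2\exp(-c\min\{x^2/r,x\}).
$$

**(F3)** If $\gamma$ is a standard Gaussian vector and $M$ is a fixed matrix, then $\|M\gamma\|_{2q}^2\le C(\|M\|_F^2+q\|M\|^2)$. Moreover, $\|\gamma_1\|_{2q}^2\ge cq$.

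## B Proof of Theorem 3.3(ii)

We assume (1) throughout this section, with $C_0$ sufficiently large. The proof rests on the following proposition.

**Proposition B.1.** *Let $\mathbf S_1$ and $\mathbf S_2$ be disjoint sets of hubs. Let $\mathbf B$ be a set of $b$ ordinary nodes that meets all confounding paths between $\mathbf S_1$ and $\mathbf S_2$, and put $\delta=1/n+b/n^2$. There are a bilinear form $F$ on $\mathbb R^{\mathbf H}$, computed from the data, and an event $\mathcal E$ of probability at least $1-C\delta$ such that*

*(a) on $\mathcal E$, we have $\|F\|\le C$ and $F(x,x)\ge c\|x\|^2$ for all $x$;*

*(b) $E[1_{\mathcal E}F(r_g,r_h)^2]\le C\delta$ for all $g\in\mathbf S_1$ and $h\in\mathbf S_2$.*

### B.1 Peeling

*Proof of Theorem 3.3(ii).* For $\mathbf S\subseteq\mathbf H$, define
$$
W_{\mathbf S}=(I-\Lambda_{\mathbf{SS}})^{-1}(I-\Lambda)_{\mathbf{SH}}.
$$
Its row $w_h$ is the unique element of $\mathrm{span}\{r_g:g\in\mathbf S\}$ that agrees with $e_h$ on the coordinates in $\mathbf S$. It equals $r_h$ plus a combination of the $r_g$ with $g\in\mathbf S$ and $g<h$. We have $\|W_{\mathbf S}\|\le C$, and $W_{\mathbf H}=I$ is known. For each hub $v\ne X$, we follow Algorithm 1 and update an estimate of $W_{\mathbf S}$.

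*Step 1 of the algorithm.* Let $\mathbf S'$ be the retained set. Then $\Lambda_{hg}=0$ for $h\in\mathbf S'$ and $g\in\mathbf S\setminus\mathbf S'$. Hence $W_{\mathbf S'}$ consists of the corresponding rows of $W_{\mathbf S}$, and we keep these rows of the estimate.

*Step 2 of the algorithm.* Let $\mathbf S_2$ be the retained set and $\mathbf S_1=\mathbf S\setminus\mathbf S_2$. Every pair in $\mathbf S_1\times\mathbf S_2$ satisfies $\kappa(g,h)\le\kappa$, so Proposition B.1 applies with $b\le k^2\kappa$. We work on the event $\mathcal E$ and put
$$
\varepsilon=\max_{g\in\mathbf S_1,\,h\in\mathbf S_2}|F(r_g,r_h)|.
$$

Given a matrix $W$ with rows $w_g$, $g\in\mathbf S$, define vectors $y_h$, $h\in\mathbf S_2$, by
$$
y_h\in w_h+\mathrm{span}\{w_g:g\in\mathbf S,\ g<h\},\qquad F(w_g,y_h)=0\quad(g\in\mathbf S,\ g<h).
$$
Let $U$ be the matrix with rows $y_h$. The update is $\Phi(W)=U_{\mathbf S_2\mathbf S_2}^{-1}U$. At $W=W_{\mathbf S}$, the linear systems have bounded inverses by (a), and $U_{\mathbf S_2\mathbf S_2}$ is bounded and unit triangular. Thus $\Phi$ is $C$-Lipschitz within distance $c$ of $W_{\mathbf S}$.

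We claim that $\|\Phi(W_{\mathbf S})-W_{\mathbf S_2}\|\le C\varepsilon$. Define $y_h^*$ by
$$
y_h^*\in r_h+\mathrm{span}\{r_g:g\in\mathbf S_2,\ g<h\},\qquad F(r_g,y_h^*)=0\quad(g\in\mathbf S_2,\ g<h).
$$
By (a), $\|y_h^*\|\le C$. The difference $x=y_h-y_h^*$ lies in $\mathrm{span}\{r_g:g\in\mathbf S,\ g<h\}$. Therefore $F(x,y_h)=0$, and
$$
c\|x\|^2\le F(x,x)=-F(x,y_h^*)\le C\varepsilon\|x\|.
$$
The $y_h^*$ form a basis of $\mathrm{span}\{r_g:g\in\mathbf S_2\}$ whose $\mathbf S_2$ block is unit triangular. Normalising them in the same way as $U$ gives exactly $W_{\mathbf S_2}$. This proves the claim.

*Conclusion.* Let $\mathbf S$ be the output of Algorithm 1 for $v$, and let $w_v$ be row $v$ of $W_{\mathbf S}$. Put $f=(I-\Lambda)^{-1}e_X$. Then $r_g^Tf=0$ for $g\ne X$. Since $X\notin\mathbf S$, it follows that $w_v^Tf=0$, that is,
$$
f_v=-\sum_{g<v}w_v(g)f_g .
$$
Together with $f_X=1$, these equations determine $\tau=f_Y$. We solve them with the estimated rows and truncate the result to $[-\eta^{-1/2},\eta^{-1/2}]$. This interval contains $\tau$, because $\tau^2\sigma_X^2\le\mathrm{var}(Y)\le1$. If any operation is undefined, we return zero.

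At most $k^2$ forms are used. Now let $\varepsilon$ denote the maximum over all of them. If all their events occur and $\varepsilon\le c$, then $|\hat\tau-\tau|\le C\varepsilon$. By Proposition B.1 and Markov's inequality, these conditions fail with probability at most $C(1/n+\kappa/n^2)$. Since the loss is bounded, the result follows from (b). $\square$

### B.2 Estimating the confounding

*Proof of Proposition B.1.* We use four blocks of $m=\lfloor n/8\rfloor$ observations and reserve the remaining observations for Lemma B.3. Within a block, $\vec u$ denotes the data vector of node $u$. For $u\in\mathbf L$, let $P_u$ be the orthogonal projection onto the complement of the span of its parents' data vectors. Its rank $m_u$ is at least $m-d\ge m/2$. The matrix $P_u$ is a function of the errors of earlier nodes, and $P_u\vec u=P_u\vec\epsilon_u$.

*Rescaling.* From the first block, compute $\hat\sigma_u^2=\|P_u\vec u\|^2/m_u$, and put $s_u^2=\sigma_u^2/\hat\sigma_u^2$. Let $\mathcal E_0$ be the event that $s_u^2\in[1/2,2]$ for all $u\in\mathbf L$. By (F2) and (1),
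$$
\Pr(\mathcal E_0)\ge1-1/n,\qquad E[1_{\mathcal E_0}(s_u^2-1)^4]\le C/n^2.
$$

Divide each ordinary variable by $\hat\sigma_u$ in all other observations. We now condition on the first block and assume $\mathcal E_0$. The rescaled observations follow a causal linear model with the same $\Lambda$ and $\Omega$, and with $D=\mathrm{diag}(s_u^2)$. For the rest of Section B, all notation refers to this model. In particular, $\|a_x\|\le C\|x\|$.

Put
$$
\nu=\frac1n+\sum_{h\in\mathbf H}\|(D-I)a_{e_h}\|^2.
$$
The weights $s_u^2a_{e_h}(u)^2$ do not depend on the rescaling, and their sum over $u$ is at most one. By Jensen's inequality, the unconditional expectation satisfies $E[1_{\mathcal E_0}\nu^2]\le C/n^2$.

*Two subspaces.* For $i=1,2$, let $\mathbf R_i$ consist of the ordinary nodes that have a directed path to $\mathbf S_i$ on which all nodes but the last lie in $\mathbf L\setminus\mathbf B$. Put $\mathbf J_i=\mathbf L\setminus\mathbf R_i$, so that $\mathbf B\subseteq\mathbf J_i$. A node in $\mathbf R_1\cap\mathbf R_2$ would give a confounding path that avoids $\mathbf B$. Hence $\mathbf R_2\subseteq\mathbf J_1$.

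A node in $\mathbf J_i\setminus\mathbf B$ has no child in $\mathbf R_i\cup\mathbf S_i$. By (2), for $h\in\mathbf S_i$ the vector $(\ell_h)_{\mathbf J_i}$ therefore lies in the space $\mathcal S(A)$ of Lemma B.3 with $\mathbf J=\mathbf J_i$.

Apply that lemma with $(\mathbf J,\mathbf J')=(\mathbf J_1,\mathbf R_2)$ to obtain $T^{(1)}$, and with $(\mathbf J,\mathbf J')=(\mathbf J_2,\mathbf J_2)$ to obtain $T^{(2)}$. We exclude from $\mathcal E$ the event, of probability at most $2/n$, that these matrices differ from their computable versions. Put
$$
M=(T^{(1)})^T+T^{(2)}.
$$
By Lemma B.3(a) and (b), for every fixed unit vector $z$,
$$
E\|M\|_F^2\le Cb,\qquad E\|Mz\|^2+E\|M^Tz\|^2\le C(1+b/n). \tag{4}
$$

*The form.* From the other three blocks, compute the empirical second moment matrix $\hat\Sigma$ of $\mathbf H$ and two independent copies $\tilde a$ and $\tilde a'$ of the estimator in Lemma B.2. Define
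$$
F(x,y)=x^T\hat\Sigma y-\tilde a_x^TM\tilde a_y'.
$$
Write $\zeta_x=\tilde a_x-a_x$, $\zeta'_y=\tilde a'_y-a_y$ and $\Sigma=\mathrm{cov}(\mathbf H)$. By (3),
$$
F(x,y)=x^T\Omega y+a_x^T(I-M)a_y+\Delta(x,y), \tag{5}
$$
where
$$
\Delta(x,y)=x^T(\hat\Sigma-\Sigma)y+a_x^T(D-I)a_y-\zeta_x^TMa_y-a_x^TM\zeta_y'-\zeta_x^TM\zeta_y'.
$$
The objects $\zeta$, $\zeta'$ and $M$ are independent. For unit vectors $x$ and $y$, Lemma B.2 and (4) give
$$
E\Delta(x,y)^2\le C\{\nu(1+b/n)+\nu^2b\}.
$$
Summing over a basis and averaging over the first block yields $E[1_{\mathcal E_0}\|\Delta\|^2]\le C\delta$.

*Proof of (b).* For $g\in\mathbf S_1$ and $h\in\mathbf S_2$ we have $r_g^T\Omega r_h=0$. Since $\mathbf R_2$ and $\mathbf J_2$ partition $\mathbf L$,
$$
\ell_g^T(I-M)\ell_h=\ell_h^T\big((\ell_g)_{\mathbf R_2}-T^{(1)}\ell_g\big)+\ell_g^T\big((\ell_h)_{\mathbf J_2}-T^{(2)}\ell_h\big).
$$
By Lemma B.3(c), this has second moment at most $C/n$. Now (5) gives (b).

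*Proof of (a).* The two projections from Lemma B.3(a) have ranges supported on $\mathbf R_2$ and $\mathbf J_2$. Their sum $Q$ is thus an orthogonal projection. Apply Lemma B.3(a) and Markov's inequality to the $k$ vectors $a_{e_h}$. Except with probability $2ke^{-2q}\le C/n$, we obtain
$$
|a_x^T(M-Q)a_y|\le C\omega\|x\|\|y\|\quad\text{for all }x,y.
$$
Also, $\|\Delta\|\le\omega$ except with probability $C\delta/\omega^2$. Let $\mathcal E$ be the intersection of $\mathcal E_0$, these two events and the event that the $T^{(i)}$ equal their computable versions. Since $\Omega\succeq cI$ and $0\preceq I-Q\preceq I$, equation (5) gives (a) when $\omega$ is a sufficiently small constant. $\square$

**Lemma B.2.** *From a block of $m=\lfloor n/8\rfloor$ observations, define $\tilde a_{e_h}(u)=\vec u^{\,T}P_u\vec h/m_u$, and extend this linearly to $\tilde a_x$. For fixed unit vectors $x$ and $w$,*
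$$
E\{w^T(\tilde a_x-a_x)\}^2\le C\nu.
$$

*Proof.* It suffices to consider $x=e_h$. Write $h=\sum_{v\in\mathbf V}a(v)\epsilon_v$, so that $\sum_va(v)^2\mathrm{var}(\epsilon_v)\le1$. Put $\psi_u=P_u\vec\epsilon_u/m_u$. These vectors are martingale differences in the order $<$, with $E\|\psi_u\|^2\le C/m$. We decompose
$$
\begin{aligned}
w^T(\tilde a_x-Da_x)={}&\sum_{u\in\mathbf L}w_u\psi_u^T\sum_{v<u}a(v)\vec\epsilon_v+\sum_{u\in\mathbf L}w_ua(u)(\psi_u^T\vec\epsilon_u-s_u^2)\\
&+\sum_{v\in\mathbf V}a(v)\vec\epsilon_v^{\,T}\sum_{u\in\mathbf L,\,u<v}w_u\psi_u .
\end{aligned}
$$
Each of the three sums is a martingale in its outer index.

In the first sum, the inner vector has expected squared norm at most $m$, so term $u$ has variance at most $Cw_u^2/m$. The same bound holds in the second sum by (F2). In the third sum, the inner vector has expected squared norm at most $C/m$, so term $v$ has variance at most $Ca(v)^2\mathrm{var}(\epsilon_v)/m$. The total second moment is at most $C/m$. Finally, $\|(D-I)a_x\|^2\le\nu$. $\square$

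### B.3 Projecting onto an estimated subspace

**Lemma B.3.** *Let $\mathbf B\subseteq\mathbf J\subseteq\mathbf L$ with $|\mathbf B|=b$, and let $\mathbf J'\subseteq\mathbf J$. Suppose that all ordinary children of nodes in $\mathbf J\setminus\mathbf B$ lie in $\mathbf J$. Define*
$$
\mathcal S(A)=\{z\in\mathbb R^{\mathbf L}: z=z_{\mathbf J}\text{ and }((I-A^T)z)_u=0\text{ for all }u\in\mathbf J\setminus\mathbf B\}.
$$
*Fix $\omega\in(0,1)$, and let $C_0$ in (1) be sufficiently large depending also on $\omega$. From at most $n/2$ observations one can compute a matrix that, with probability at least $1-1/n$, equals a random matrix $T$ with the following properties for all fixed unit vectors $w$ and $z$.*

*(a) $\|(T-Q)z\|_{2q}\le\omega$, where $Q$ is a random orthogonal projection that does not depend on $z$ and whose range is supported on $\mathbf J'$.*

*(b) $E\|T\|_F^2\le4b$ and $E\|T^Tw\|^2\le C(1+b/n)$.*

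*(c) If $z_{\mathbf J}\in\mathcal S(A)$, then $E\{w^T(Tz-z_{\mathbf J'})\}^2\le C/n$.*

*Proof.* Let $r=\lceil\log_2n\rceil$. For $j=1,\dots,r$, take two new blocks of size
$$
m_j=\lceil C_1q\rceil+\lfloor2^{j-r}n/16\rfloor,
$$
where $C_1$ is a large constant. By (1), these blocks use at most $n/2$ observations.

In each block, regress every ordinary node on all its parents. Let $\hat A_j$ and $\check A_j$ be the two resulting estimates of $A$. For the analysis, we replace a fitted row by the true row whenever its design matrix $V$ violates
$$
V^TV\succeq m_j\,\mathrm{cov}(\mathrm{pa}(u))/2. \tag{6}
$$
By (F1) and a union bound, no row is replaced with probability at least $1-1/n$.

Let $\Pi_j$ be the coordinate projection onto $\mathbf J$ for $j<r$, and onto $\mathbf J'$ for $j=r$. Let $Q_j$ be the orthogonal projection onto $\Pi_j\mathcal S(\hat A_j)$. Its rank is at most $b$, because an element of $\mathcal S(\hat A_j)$ is determined by its coordinates in $\mathbf B$. Define
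$$
N_j=(I-\hat A_j^T)^{-1}(\hat A_j-\check A_j)^T,\qquad T_0=0,\qquad T_j=Q_j(I+N_jT_{j-1}),
$$
and put $T=T_r$ and $Q=Q_r$.

We have $N_j=G_j-\check G_j$, with $G_j$ and $\check G_j$ as in Lemma B.4. Let $Z$ be a random vector or matrix that is independent of the blocks of step $j$, and put $\Gamma=EZZ^T$. Lemma B.4(a) gives
$$
\begin{aligned}
E\|N_jZ\|_F^2&\le\frac{Cq}{m_j}\,\mathrm{tr}\,\Gamma,\\
E\|w^TQ_jN_jZ\|^2&\le E\|N_j\Gamma^{1/2}\|^2\le\frac C{m_j}(\mathrm{tr}\,\Gamma+q\|\Gamma\|).
\end{aligned} \tag{7}
$$
We also note that $q/m_j\le1/C_1$ and
$$
\sum_{j=1}^r\frac{4^{j-r}}{m_j}\le\frac{32}n. \tag{8}
$$

*Proof of (a).* For large $C_1$, Lemma B.4(a) and independence give
$$
\|(T_j-Q_j)z\|_{2q}\le\frac\omega2\|T_{j-1}z\|_{2q}.
$$
By induction, $\|T_jz\|_{2q}\le2$ for all $j$, and (a) follows.

*Proof of (b).* Put $\Gamma_j=ET_jT_j^T$. For large $C_1$, (7) gives
$$
\mathrm{tr}\,\Gamma_j\le2b+\tfrac12\mathrm{tr}\,\Gamma_{j-1},\qquad\|\Gamma_j\|\le2+\frac C{m_j}\mathrm{tr}\,\Gamma_{j-1}+\tfrac14\|\Gamma_{j-1}\|.
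$$
The first recursion gives $\mathrm{tr}\,\Gamma_j\le4b$. The second, together with (8), gives $\|\Gamma_r\|\le C(1+b/n)$.

*Proof of (c).* Put $y=z_{\mathbf J}$. The definition of $G_j$ gives the identity
$$
(I-\hat A_j^T)(y+G_jy)=(I-A^T)y.
$$
The right side vanishes on $\mathbf J\setminus\mathbf B$. By the assumption on children, the corresponding coordinates of the left side involve only entries of $y+G_jy$ in $\mathbf J$. Hence $(y+G_jy)_{\mathbf J}\in\mathcal S(\hat A_j)$, and so
$$
Q_j(y+G_jy)=\Pi_j(y+G_jy).
$$
Put $x_0=-y$ and $x_j=T_jz-\Pi_jy$. Since $Q_jz=Q_jy$, we obtain
$$
x_j=\Pi_jG_jy-Q_j\check G_jy+Q_jN_jx_{j-1}.
$$
Now let $\Gamma_j=Ex_jx_j^T$. Lemma B.4(a) and (7) give $\mathrm{tr}\,\Gamma_j\le(Cq/m_j)(1+\mathrm{tr}\,\Gamma_{j-1})$, so $\mathrm{tr}\,\Gamma_j\le1$ for all $j$.

The vector $Q_jw$ depends only on the block used for $\hat A_j$. Lemma B.4(b) and (7) therefore give
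$$
\|\Gamma_j\|\le\frac C{m_j}+\tfrac14\|\Gamma_{j-1}\|.
$$
By (8), $\|\Gamma_r\|\le C/n+4^{-r}\le C/n$. $\square$

The next lemma shows that regression errors do not accumulate along the graph, however deep it is.

**Lemma B.4.** *Let $\hat A$ and $\check A$ be computed from two independent blocks of size $m\ge C_1q$, with the replacement rule (6) and with $C_1$ sufficiently large. Put*
$$
G=(I-\hat A^T)^{-1}(\hat A-A)^T,\qquad\check G=(I-\hat A^T)^{-1}(\check A-A)^T.
$$
*The following bounds hold with a constant $C$ that does not depend on $C_1$.*

*(a) For every fixed matrix $M$, both $\|GM\|_{2q}^2$ and $\|\check GM\|_{2q}^2$ are at most $C(\|M\|_F^2+q\|M\|^2)/m$.*

*(b) For fixed vectors $w$ and $z$ of norm at most one, both $E(w^TGz)^2$ and $E(w^T\check Gz)^2$ are at most $C/m$. In the second bound, $w$ may depend on the block used for $\hat A$.*

*Proof.* Ordinary nodes without parents contribute no terms below. For any other $u\in\mathbf L$, let $\Sigma_u=\mathrm{cov}(\mathrm{pa}(u))$. Let $E_u:\mathbb R^{\mathrm{pa}(u)}\to\mathbb R^{\mathbf L}$ keep the coordinates of the ordinary parents and fill in zeros elsewhere. Define the deterministic matrix
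$$
U_u=(I-A^T)^{-1}E_u\Sigma_u^{-1/2}.
$$
It has at most $d$ columns, and they are supported on nodes before $u$.

We first bound its norm. Let $x$ be a unit vector. The combination of $\mathrm{pa}(u)$ with coefficients $\Sigma_u^{-1/2}x$ has variance one. Substituting the equations of the ordinary nodes, we can write it as $(U_ux)^T\epsilon_{\mathbf L}+y^T\mathbf H$ for some $y$. Hence
$$
1=(U_ux+a_y)^TD(U_ux+a_y)+y^T\Omega y.
$$
This bounds $\|y\|$, and then $\|U_ux\|$. Thus $\|U_u\|\le C_2$ for a constant $C_2$.

Let $V$ be the design matrix for $u$ in the first block. Put $S_u=\Sigma_u^{1/2}(V^TV)^{-1}V^T$ if (6) holds, and $S_u=0$ otherwise. Then $\|S_u\|^2\le2/m$. Since $I+G=(I-\hat A^T)^{-1}(I-A^T)$, we have
$$
Gz=\sum_{u\in\mathbf L}z_u\,(I+G)U_uS_u\vec\epsilon_u. \tag{9}
$$
The matrix $(I+G)U_u=(I-\hat A^T)^{-1}E_u\Sigma_u^{-1/2}$ involves only the fitted rows of nodes before $u$. So (9) is a sum of martingale differences.

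We prove by induction along $<$ that
$$
\|(I+G)U_u\|_{2q}\le2C_2. \tag{10}
$$
Suppose that this holds for all nodes before $u$. For $z$ supported on these nodes, (9) and Lemma B.5 give $\|Gz\|_{2q}^2\le Cq\|z\|^2/m$.

Let $M$ have columns supported on the same nodes, and let $\gamma$ be an independent standard Gaussian vector. Projecting on a top singular vector of $GM$ shows that $\|GM\|_{2q}\|\gamma_1\|_{2q}\le\|GM\gamma\|_{2q}$. Conditioning on $\gamma$ and using (F3), we obtain
$$
\|GM\|_{2q}^2\le\frac{Cq}m\,\frac{\|M\gamma\|_{2q}^2}{\|\gamma_1\|_{2q}^2}\le\frac Cm(\|M\|_F^2+q\|M\|^2). \tag{11}
$$
For $M=U_u$, the right side is at most $2CqC_2^2/m$. This is at most $C_2^2$ for large $C_1$, which proves (10).

With (10) established for all $u$, inequality (11) holds for all $M$. Orthogonality of the terms in (9) gives
$$
E(w^TGz)^2\le\frac Cm\sum_uz_u^2\,E\|(I+G)U_u\|^2\le\frac Cm.
$$

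Finally, $\check Gz$ has the representation (9) with $S_u$ and $\vec\epsilon_u$ taken from the second block. It is a martingale when the entire first block is included in the initial $\sigma$-field. The same arguments, using (10), give both bounds for $\check G$. $\square$

**Lemma B.5.** *Let $(\xi_i)$ be an adapted sequence of vectors. Suppose that each $\xi_i$ is independent of the past and has independent, centred, sub-Gaussian entries of variance one. If the matrices $M_i$ are predictable and have rank at most $q$, then*
$$
\Big\|\sum_iM_i\xi_i\Big\|_{2q}^2\le Cq\sum_i\|M_i\|_{2q}^2.
$$

*Proof.* Let $\chi$ be centred and sub-Gaussian with variance $s^2$, and let $a\ge0$. Symmetrising and comparing even moments with those of a Gaussian variable gives
$$
E(a+\chi)^q\le\sum_j\binom q{2j}(2j-1)!!\,a^{q-2j}(Cs^2)^j\le(a^2+Cqs^2)^{q/2}.
$$
The last step uses $\binom q{2j}(2j-1)!!\le\binom{q/2}jq^j$.

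For a fixed vector $x$ and a fixed matrix $M$ of rank at most $q$, write
$$
\|x+M\xi\|^2=(\|x\|^2+2x^TM\xi)+\|M\xi\|^2.
$$
By the previous inequality, the first term has $L^q$ norm at most $\|x\|^2+Cq\|M\|^2$. By (F2), the second has $L^q$ norm at most $Cq\|M\|^2$. Hence
$$
E\|x+M\xi\|^{2q}\le(\|x\|^2+Cq\|M\|^2)^q.
$$
Apply this conditionally to each increment, and use the triangle inequality in $L^q$. $\square$

## C Proof of Theorem 3.3(i)

All models in this section are Gaussian, and all constants depend only on $k$.

*Proof of Theorem 3.3(i).* **The term $1/n$.** Choose a directed path from $X$ to $Y$. Give its last edge the coefficient $\theta\in\{0,c/\sqrt n\}$ and its other edges the coefficient one. Set all other coefficients to zero. Let each hub have error variance $1/(4k)$, and let the ordinary error variances sum to at most $1/4$.

Both models belong to $\mathcal M$ if $\eta_k\le1/(4k)$, and they have $\tau=\theta$. Their Kullback–Leibler divergence is at most $Cn\theta^2$, so Le Cam's two-point bound gives $R_n\ge c/n$. This proves (i) if $\kappa$ is bounded by a constant. We may therefore assume that $\kappa$ exceeds a large constant.

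Let $\mathbf S$ be a funnel of width $\kappa$ with root $v$. Let $\mathcal T$ be a spanning tree of $\mathbf S$ whose edges $e=\{g,h\}$ satisfy $\kappa(g,h)\ge\kappa$. We call these edges *links*.

**A skeleton.** For each node other than $v$ that has a directed path to $v$ within $\mathbf S\cup\mathbf L$, select the first edge of one such path. Also select the edges of one directed path from $v$ to $Y$. We call the selected edges the *skeleton*.

Let $\Lambda_0$ be the matrix in (2) obtained from the coefficient one on the skeleton and zero elsewhere. Let $\Lambda_\delta$ be $\Lambda_0$ with row $v$ multiplied by $1+\delta$. The corresponding total effect is $1+\delta$. Row $v$ of $(I-\Lambda_0)^{-1}$ is the indicator of $\mathbf S$. If $w$ denotes the indicator of $\mathbf S\setminus\{v\}$, it follows that
$$
(I-\Lambda_\delta)(I-\Lambda_0)^{-1}=I-\delta e_vw^T.
$$

**Two effects with the same covariance.** This step is in the spirit of the non-identifiability results of Drton et al. (2011). Let $\mathcal L$ be the Laplacian of $\mathcal T$, extended by zeros to $\mathbf H$. Let $I_{\mathbf H\setminus\mathbf S}$ be the coordinate projection onto $\mathbf H\setminus\mathbf S$. For a small constant $\beta>0$, put
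$$
\Psi_0=\beta(\mathcal L+e_ve_v^T+I_{\mathbf H\setminus\mathbf S}),\qquad\Psi_\delta=(I-\delta e_vw^T)\Psi_0(I-\delta e_vw^T)^T.
$$
Then $\Sigma=(I-\Lambda_\delta)^{-1}\Psi_\delta(I-\Lambda_\delta)^{-T}$ does not depend on $\delta$. We choose $\beta$ so that $\mathrm{tr}\,\Sigma\le1/20$.

The vector $\Psi_0w=-\beta\mathcal Le_v$ is supported on $v$ and its neighbours in $\mathcal T$. Hence the off-diagonal entries of $\Psi_\delta$ vanish outside the links.

For $0\le\delta\le c$, we can write
$$
\Psi_\delta=D_\delta+\sum_{e\in\mathcal T}\Gamma_{e,\delta}, \tag{12}
$$
where $D_\delta\succeq cI$ is diagonal, each $\Gamma_{e,\delta}$ is a positive definite $2\times2$ block on $e$, and all terms are $C$-Lipschitz in $\delta$. To see this, note that $\Psi_0$ is positive definite, and remains so after subtracting a small multiple of $I$. Cholesky elimination of the leaves of $\mathcal T$ writes the result as a sum of positive semidefinite blocks on the links and a nonnegative diagonal matrix. Distributing the subtracted multiple of $I$ among these terms makes them positive definite. They can then absorb $\Psi_\delta-\Psi_0$.

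For given $k$, there are only finitely many choices of $(\mathcal T,v,\Lambda_0)$, so the constants are uniform. We choose $\eta_k$ so that $D_\delta\succeq\eta_kI$.

**An idealised experiment.** Lemma C.1 provides disjoint sets $\mathbf Z_e\subseteq\mathbf L$ of a common size $t\ge c\kappa$. For each link $e=\{g,h\}$ and each $z\in\mathbf Z_e$, draw
$$
(\theta_{gz},\theta_{hz})\sim\mathcal N(0,\Gamma_{e,\delta}/t)
$$
independently. Set all other entries of $\theta\in\mathbb R^{\mathbf H\times\mathbf L}$ to zero. Given $\theta$, we observe $n$ independent copies of $(\xi,\mathbf H)$, where
$$
\mathbf H=(I-\Lambda_\delta)^{-1}(\theta\xi+\epsilon_{\mathbf H}),\qquad\xi\sim\mathcal N(0,I),\quad\epsilon_{\mathbf H}\sim\mathcal N(0,D_\delta), \tag{13}
$$
and $\xi$ and $\epsilon_{\mathbf H}$ are independent. Let $P_\delta$ be the law of these data after averaging over $\theta$.

Let $\Xi_e$ be the $n\times t$ data matrix of $(\xi_z)_{z\in\mathbf Z_e}$. Given all observations of $\xi$, the hub data are centred Gaussian under $P_\delta$, with covariance
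$$
V_\delta=\Sigma\otimes I_n+\sum_{e\in\mathcal T}\big\{(I-\Lambda_\delta)^{-1}\Gamma_{e,\delta}(I-\Lambda_\delta)^{-T}\big\}\otimes\big(\Xi_e\Xi_e^T/t-I_n\big).
$$
The contribution of $\epsilon_{\mathbf H}$ alone shows that $V_\delta\succeq cI$. The conditional Kullback–Leibler divergence is at most its symmetrisation, which equals
$$
\tfrac12\mathrm{tr}\{V_0^{-1}(V_\delta-V_0)V_\delta^{-1}(V_\delta-V_0)\}\le C\|V_\delta-V_0\|_F^2.
$$
Since $E\|\Xi_e\Xi_e^T/t-I_n\|_F^2=n(n+1)/t$, we obtain $\mathrm{KL}(P_0,P_\delta)\le C\delta^2n^2/t$. Take
$$
\delta=c\min\{1,\sqrt t/n\}
$$
with $c$ small. By Pinsker's inequality, the total variation distance between $P_0$ and $P_\delta$ is at most $1/4$.

**Return to the graph.** Lemma C.1 approximates (13) by causal linear models compatible with $\mathcal G$. The equations of the ordinary nodes depend on neither $\delta$ nor $\theta$. The observed data are therefore the same function of the hubs and the standardised ordinary errors $\xi$ under both priors.

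The conditional laws of the hubs are non-degenerate Gaussian laws whose parameters converge. By dominated convergence, the two mixtures converge in total variation to $P_0$ and $P_\delta$. The prior mean of $\sum_h\mathrm{var}(h)$ converges to $\mathrm{tr}\,\Sigma$. For a sufficiently close approximation, we thus have two priors with the following properties.

- The mixtures have total variation distance at most $1/3$.
- The total effect is constant under each prior, and the two values differ by at least $\delta/2$.
- Each prior gives mass at least $9/10$ to $\mathcal M$, by Markov's inequality.

For any estimator, the two mixture probabilities of $|\hat\tau-\tau|\ge\delta/4$ sum to at least $2/3$. Models outside $\mathcal M$ contribute at most $1/5$ to this sum. Hence
$$
R_n\ge c\delta^2\ge c\min\{1,\kappa/n^2\}.
$$
Together with $R_n\ge c/n$, this proves (i). $\square$

It remains to realise (13) in the given graph. The confounding paths of different links may cross each other and the skeleton. We allow them to mix, and show that the hubs can still recover a constant fraction of the errors that they need.

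**Lemma C.1.** *Let $\kappa$ exceed a sufficiently large constant. There are disjoint sets $\mathbf Z_e\subseteq\mathbf L$, $e\in\mathcal T$, of a common size $t\ge c\kappa$, and a sequence of choices of coefficients and positive error variances for the ordinary nodes, with the following property.*

*Let $\theta_{gz}=0$ unless $z\in\mathbf Z_e$ for some link $e$ containing $g$, and let $\delta\in\mathbb R$. Then the coefficients of the hubs can be chosen so that, along the sequence, the matrix $\Lambda$ in (2) tends to $\Lambda_\delta$ and the standardised loadings $\sigma_z\ell_g(z)$ tend to $\theta_{gz}$. The matrix $\Lambda$ does not depend on $\theta$, and the loadings are affine functions of $\theta$.*

*Proof.* Fix the coefficients of the ordinary nodes. Using their equations, write each parent of a hub $g$ as a linear combination of the hubs and the ordinary errors. For $z\in\mathbf V$, let $\phi_g(z)\in\mathbb R^{\mathrm{pa}(g)}$ collect the coefficients of $z$ if $z$ is a hub, and of $\epsilon_z$ if $z$ is ordinary. If $g$ has coefficient vector $\alpha_g$, then
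$$
\Lambda_{gz}=\alpha_g^T\phi_g(z)\quad(z\in\mathbf H),\qquad\ell_g(z)=\alpha_g^T\phi_g(z)\quad(z\in\mathbf L).
$$
The vectors $\phi_g(z)$ are polynomial in the coefficients of the ordinary nodes. On a dense set of *generic* coefficients, every minor of these vectors that is not identically zero is non-zero. The linearly independent subfamilies are therefore the same for all generic coefficients.

By Lemma A.1, each link $e$ has $t_0=\lceil\kappa/2\rceil$ confounding paths with disjoint interiors. Let $\mathbf P_e$ be the set of their top nodes, that is, the nodes $z$ in Definition 3.1. For $g\in e$, the vectors $\phi_g(z)$, $z\in\mathbf P_e$, are generically independent. Indeed, put the coefficient one on the edges of these paths that lead towards $g$, and zero elsewhere. The vectors are then non-zero and have disjoint supports.

*Selecting the errors.* Fix generic coefficients. Select each pair $(e,z)$ with $z\in\mathbf P_e$ independently with probability $\pi=1/(32k^2)$. Call a selected pair $(e,z)$ *bad* if, for some $g\in e$, the vector $\phi_g(z)$ lies in the span of the vectors $\phi_g(z')$ belonging to the hubs and to the other selected pairs.

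Let $\mathcal V_g$ be the corresponding span over the hubs and all selected pairs. Then $E\dim\mathcal V_g\le k(1+\pi t_0)$. The selection of $(e,z)$ is independent of all other selections, so
$$
\Pr\{(e,z)\text{ is selected and bad}\}\le\pi\sum_{g\in e}\Pr\{\phi_g(z)\in\mathcal V_g\}.
$$
By linear independence, at most $\dim\mathcal V_g$ of the vectors $\phi_g(z)$, $z\in\mathbf P_e$, lie in $\mathcal V_g$. We may assume that $\pi t_0>8k$. The expected total number of bad pairs is then at most
$$
2k^2\pi(1+\pi t_0)\le\pi t_0/8.
$$

By Markov's inequality, there are at most $\pi t_0/4$ bad pairs with probability at least $1/2$. By Chebyshev's inequality, every link has at least $\pi t_0/2$ selected pairs with probability at least $1-4k/(\pi t_0)>1/2$. Fix a selection for which both events occur.

For each link, let $\mathbf Z_e$ consist of the nodes of $t=\lceil\pi t_0/4\rceil$ selected pairs that are not bad. These sets are disjoint, since a node selected for two links is bad for both.

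*Choosing the coefficients.* For $g\in e$ and $z\in\mathbf Z_e$, there is a vector $\psi_{gz}$ with $\psi_{gz}^T\phi_g(z)=1$ that is orthogonal to $\phi_g(z')$ for every hub $z'$ and every other selected node $z'$. Such vectors exist for all generic coefficients.

Give the selected nodes the error standard deviation $s$, and all other ordinary nodes the error standard deviation $s^2$. Let $\alpha_g^0$ be the indicator of the skeleton edges into $g$, and put
$$
\alpha_g=(1+\delta1_{\{g=v\}})\,\alpha_g^0+s^{-1}\sum_z\theta_{gz}\psi_{gz}.
$$
The second term does not contribute to $\Lambda$. As $s\to0$, the standardised loadings equal $\theta+O(s)$.

Finally, let the generic coefficients of the ordinary nodes tend to the indicator of the skeleton, and let $s$ tend to zero sufficiently fast along this sequence. Then $\Lambda\to\Lambda_\delta$ and the loadings tend to $\theta$. $\square$

## D Proof of Proposition 3.7

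Take nodes $U_1,\dots,U_n,W,X,Y$. Let each $U_i$ be a parent of $W$, $X$ and $Y$, and add the edges $W\to X$, $W\to Y$ and $X\to Y$. Then $d=n$ and $\kappa=n+1$.

Let $U=(U_1,\dots,U_n)^T$ be standard Gaussian, and let $W=\theta^TU+\epsilon_W$ with $\epsilon_W\sim\mathcal N(0,1/2)$. Consider two families of Gaussian models.

- In the first, $X=W-\theta^TU+\epsilon_X$ and $Y=W-\theta^TU+\epsilon_Y$, with $\sigma_X^2=\sigma_Y^2=1/2$. Here $\tau=0$.
- In the second, $X=\epsilon_X$ and $Y=X/2+\epsilon_Y$, with $\sigma_X^2=1$ and $\sigma_Y^2=3/4$. Here $\tau=1/2$.

All these models belong to $\mathcal M$. In both families, $(X,Y)$ is independent of $U$ and has unit variances and covariance $1/2$.

Draw $\theta\sim\mathcal N(0,\lambda^2I)$. The $n\times n$ data matrix $\Xi$ of $U$ is almost surely invertible. Given $\Xi$ and all errors, the data vector of $W$ has law $\mathcal N(\vec\epsilon_W,\lambda^2\Xi\Xi^T)$. Its total variation distance from $\mathcal N(0,\lambda^2\Xi\Xi^T)$ tends to zero as $\lambda\to\infty$.

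By dominated convergence, the total variation distance between the two mixtures also tends to zero. Since $\{a^2+(a-1/2)^2\}/2\ge1/16$ for every real $a$, it follows that $R_n\ge1/16$. $\square$
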